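# Entropy and the Uniform Central Limit Theorem for Jordan Figures of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Summary.** A plane curve has order at most $N$ if no line meets it in more than $N$ points. We prove that such a curve can be cut into $n$ arcs whose convex hulls have areas $O(n^{-2-c/N})$, where $c>0$ is an absolute constant. It follows that the figures in a square which are bounded by a Jordan curve of order at most $N$ have entropy $O(\varepsilon^{-1+c/N})$ with bracketing. Area estimators based on uniform random points, segments or lines therefore obey the central limit theorem uniformly over these figures. We also obtain power savings for the reconstruction of such a figure from a random sample and for the number of lattice points on its boundary. For large $N$, a random construction shows that in none of these exponents can $c/N$ be replaced by a large multiple of $(\log N)^2/N$.

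**Key words:** *integral geometry, order of a curve, metric entropy, empirical processes, lattice points.*

## Introduction

The area of a plane figure can be estimated by throwing random points, segments or lines on it. If one sample is to serve for a whole class of figures, the error has to be controlled uniformly, and the class must be restricted. Koll (1994) proved uniform strong laws for lines and segments. His condition for lines is a natural one in integral geometry: no line meets the boundary in more than $N$ points. In classical terminology (Marchaud (1930)) the boundary has *order* at most $N$. His proof uses this condition only to bound the length of the boundary. We ask how much more it gives.

At the two extremes the answer is known. Figures of order 2 are convex. Their entropy is of order $\varepsilon^{-1/2}$ (Dudley (1974), Bronshtein (1976)), and the central limit theorem for random points holds uniformly over them (Bolthausen (1978)). A bound on the length alone gives entropy of order $\varepsilon^{-1}$. Here the uniform central limit theorem fails, even for monotone boundaries (Dudley (1982)).

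An arc of order 3 is a union of boundedly many convex arcs (see Bárány, Matoušek and Pór (2016)). For order 4 this is false, because a convex curve can be given any number of small dents. The work on higher orders known to us concerns length and local structure (Coppersmith, Nagy and Ravsky (2012), Vardakis and Volberg (2019)). It does not improve the entropy exponent that comes from the length.

We show that every finite order improves this exponent, and we find the size of the improvement up to a logarithmic factor. For figures in a square bounded by one Jordan curve, the results are given in the middle column below.

| | convex | order at most $N$ | bounded length |
|---|---|---|---|
| largest hull area among $n$ arcs | $n^{-3}$ | $n^{-2-\delta}$ | $n^{-2}$ |
| entropy | $\varepsilon^{-1/2}$ | $\varepsilon^{-1+\delta}$ | $\varepsilon^{-1}$ |
| error of reconstruction from $n$ points | $n^{-2/3}$ | $n^{-1/2-\delta}$ | $n^{-1/2}$ |
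| lattice points after magnification by $L$ | $L^{2/3}$ | $L^{1-\delta}$ | $L$ |

In each row we prove the upper bound with $\delta=c/N$ for all $N\ge2$, and the lower bound with $\delta=C(\log N)^2/N$ for large $N$. The convex cases of the last two rows are in Korostelev and Tsybakov (1993) and Jarník (1926). The second row yields the uniform central limit theorem for every $N$.

The upper bounds rest on two observations. First, the second moment of the number of intersections with a random line shows that the direction of the curve cannot keep oscillating through more than $CN$ dyadic scales. This second moment is classical and was studied recently by Steinerberger (2024). Counting scales in this way is in the spirit of Jones (1990). Second, order is an affine invariant, so the gain can be repeated on every subarc.

Section 1 collects the geometric facts we need. Section 2 contains the basic theorem, Section 3 its consequences, and Section 4 the lower bounds. The upper bounds extend to figures bounded by a fixed number of curves. Figures with arbitrarily many components, which Koll's condition also admits, are not covered.

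## 1. Some facts from integral and convex geometry

By a *curve* we mean a simple arc or a Jordan curve. We write $|A|$ for the area of $A$ and $u\wedge v$ for the determinant of two vectors. The letters $c,C$ denote positive absolute constants, and $c_N,C_N$ depend only on $N$. They may change from line to line.

Lines $g$ are measured by the invariant density $dg=dp\,d\varphi$. Let $n(g,\gamma)$ be the number of points of $g\cap\gamma$, and let $L(\gamma)$ be the length of $\gamma$. Crofton's formula states that
$$\int n(g,\gamma)\,dg=2L(\gamma).\tag{1}$$
The lines that meet a convex set have measure equal to its perimeter (Santaló (1976), Chapter 3). Hence a curve of order at most $N$ is rectifiable, and
$$\text{its part inside a disc of radius } r \text{ has length at most } \pi Nr.\tag{2}$$

All curves are parametrized by arc length. For two arcs $\alpha,\beta$ at a positive distance from each other we have
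$$\int n(g,\alpha)\,n(g,\beta)\,dg=\iint\frac{|\alpha'(s)\wedge e_{st}|\;|\beta'(t)\wedge e_{st}|}{|\alpha(s)-\beta(t)|}\,ds\,dt,\tag{3}$$
where $e_{st}$ is the unit vector from $\alpha(s)$ to $\beta(t)$. Indeed, the map that sends $(s,t)$ to the line through these two points is locally Lipschitz. Its Jacobian is the integrand on the right, so (3) is the area formula.

To a rectifiable curve $\gamma$ we attach its *zonoid* and a number:
$$W(\gamma)=\Big\{\int u(s)\gamma'(s)\,ds:\ |u|\le\tfrac12\Big\},\qquad z(\gamma)=|W(\gamma)|^{1/2}.$$
The set $W(\gamma)$ is convex and centrally symmetric. Its width in the direction of a unit vector $e$ is $\int|\gamma'\cdot e|\,ds$. The number $z$ of a subarc depends continuously on its ends. A linear map multiplies $z$ by the square root of the modulus of its determinant.

We also use the standard facts of convex geometry named below (see Schneider (2014)). One of them is that a plane convex set lies in a rectangle of at most twice its area, with one side parallel and equal to a diameter.

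LEMMA 1.1. *Let $\gamma$ be a rectifiable curve.*

*(a) $|\operatorname{conv}\gamma|\le z(\gamma)^2$.*

*(b) If $\gamma$ is cut into arcs $\gamma_i$, then $\sum z(\gamma_i)\le z(\gamma)$.*

*(c) $z(\gamma)^2\le L(\gamma)\int|\gamma'\wedge e|\,ds$ for every unit vector $e$.*

*(d) If $z(\gamma)>0$, some invertible linear image of $\gamma$ has $L=1$ and $z\ge1/3$.*

*(e) If $\gamma$ has order at most $N$, then $z(\gamma)^2\le2N^2|\operatorname{conv}\gamma|$.*

PROOF

Taking $u=\frac12$ on an initial interval and $u=-\frac12$ after it, we see that a translate of $W(\gamma)$ contains $\gamma$. This gives (a).

The set $W(\gamma)$ is the Minkowski sum of the sets $W(\gamma_i)$, so (b) follows from the Brunn–Minkowski inequality. For (c), multiply the widths of $W(\gamma)$ along $e$ and across $e$.

By John's theorem, after a linear map $W(\gamma)$ lies between concentric discs of radii $r$ and $\sqrt2\,r$. By Cauchy's formula its perimeter is $2L(\gamma)$. Thus $L\le\sqrt2\,\pi r$ and $z\ge\sqrt\pi\,r$, and a scaling gives (d).

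Finally, $\int|\gamma'\cdot e|\,ds$ is the integral of $n(g,\gamma)$ over the lines perpendicular to $e$. So every width of $W(\gamma)$ is at most $N$ times the corresponding width of $\gamma$. Applying this to the sides of the rectangle mentioned above gives (e).

q.e.d.

## 2. The basic covering theorem

The first step is to halve the sum in Lemma 1.1(b) with a controlled number of arcs.

LEMMA 2.1. *There is an absolute integer $C_0\ge2$ such that every curve $\gamma$ of order at most $N$ can be cut into $M=2^{C_0N}$ arcs $\gamma_i$ with*
$$\sum_{i=1}^M z(\gamma_i)\le\tfrac12 z(\gamma).$$

PROOF

The case $z(\gamma)=0$ follows from Lemma 1.1(b). Otherwise, since the statement is invariant under linear maps, we may assume that $L(\gamma)=1$ and $z(\gamma)\ge1/3$.

Cut $\gamma$ into consecutive arcs $\gamma_1,\dots,\gamma_M$ of length $1/M$. Put $\eta=1/144$, and call $\gamma_i$ *rough* if
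$$\int_{\gamma_i}|\gamma'\wedge e|\,ds\ge\frac{\eta}{M}\quad\text{for every unit vector } e .$$
Let $m$ be the number of rough arcs. By Lemma 1.1(c), every arc has $z\le1/M$, and an arc that is not rough has $z\le1/(12M)$. If $m\le M/12$, then $\sum z(\gamma_i)\le1/6$ and we are done. We show that $m>M/12$ is impossible when $C_0$ is large.

Let $x_i$ be the initial point of $\gamma_i$ and put $R=8/\eta$. Call a pair $i,j$ *distant* if $|x_i-x_j|\ge R/M$. Take a distant pair of rough arcs, and let $e$ be the direction of $x_j-x_i$. For any two points of these arcs, the vector $e_{st}$ in (3) differs from $e$ by at most $4/R=\eta/2$. So each factor in the numerator of (3) is at least $(|\gamma'\wedge e|-\eta/2)_+$. The integral of this function over either arc is at least $\eta/(2M)$. The denominator in (3) is at most $2|i-j|/M$. Therefore
$$\int n(g,\gamma_i)\,n(g,\gamma_j)\,dg\ge\frac{\eta^2}{8M|i-j|}.$$

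On the other hand, (1) gives
$$\sum_{i\ne j}\int n(g,\gamma_i)\,n(g,\gamma_j)\,dg\le\int n(g,\gamma)^2\,dg\le2N .$$
By (2), for each $i$ there are at most $\pi N(R+1)$ indices $j$ such that the pair $i,j$ is not distant. Taking the two kinds of pairs together, we obtain
$$\sum_{i\ne j\ \text{rough}}\frac1{|i-j|}\le CNM.\tag{4}$$

Let $i_1<\dots<i_m$ be the indices of the rough arcs. For $1\le r\le m/2$ we have $\sum_q(i_{q+r}-i_q)\le rM$. By the Cauchy–Schwarz inequality,
$$\sum_{q=1}^{m-r}\frac1{i_{q+r}-i_q}\ge\frac{(m-r)^2}{rM}\ge\frac{m^2}{4rM}.$$
If $m>M/12$, summation over $r$ shows that the left-hand side of (4) is at least $(M/576)\log(M/24)$. Hence $\log M\le CN$, which is false for large $C_0$.

q.e.d.

We put $c_0=2/C_0\le1$.

THEOREM 2.2. *Let $\gamma$ be a curve of order at most $N$. For every $n\ge1$ it can be cut into at most $n$ arcs $\gamma_i$ such that*
$$|\operatorname{conv}\gamma_i|\le128\,N^2\,|\operatorname{conv}\gamma|\;n^{-2-c_0/N}\quad\text{for all } i .$$

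PROOF

We may assume that $n\ge2$ and $z(\gamma)>0$. Choose $j\ge0$ with $2M^j\le n<2M^{j+1}$. Subarcs of $\gamma$ also have order at most $N$. So $j$ rounds of Lemma 2.1 give $M^j$ arcs whose numbers $z$ add up to at most $2^{-j}z(\gamma)$.

Put $t=2^{1-j}z(\gamma)/n$. Move along each of these arcs, and cut whenever the number $z$ of the current part reaches $t$. By Lemma 1.1(b), an arc $\alpha$ falls into at most $1+z(\alpha)/t$ parts. Altogether there are at most $M^j+n/2\le n$ parts, each with $z\le t$.

Since $2=M^{c_0/(2N)}$, we have $2^{-j}\le4n^{-c_0/(2N)}$. Thus $t^2\le64\,z(\gamma)^2n^{-2-c_0/N}$. It remains to apply Lemma 1.1(a) and (e).

q.e.d.

## 3. Uniform limit laws obtained by direct approximation

Let $S$ be the unit square. Let $\mathcal D_N$ be the class of closed figures $D\subset S$ whose boundary is a Jordan curve of order at most $N$. Throughout this section $\delta=c_0/(3N)$.

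**3.1. The entropy.** An *$\varepsilon$-bracket* is a pair of Borel sets $V\subset V'\subset S$ with $|V'\setminus V|\le\varepsilon$. It *contains* $D$ if $V\subset D\subset V'$. Let $H_N(\varepsilon)$ be the logarithm of the least number of $\varepsilon$-brackets needed to contain all members of $\mathcal D_N$.

THEOREM 3.1. *For $N\ge2$ and $0<\varepsilon\le1$ we have $H_N(\varepsilon)\le C_N\,\varepsilon^{-1+\delta}$.*

PROOF

Let $n\ge2$ and $D\in\mathcal D_N$. Cut $\partial D$ as in Theorem 2.2. Enclose the $i$-th arc in a rectangle $R_i$ of area at most $256N^2n^{-2-c_0/N}$, with sides at most $\sqrt2$.

Take a square grid of mesh $h=n^{-4}$. Move the four vertices of $R_i$ to nearest grid points, and let $Q_i$ be the closed $2h$-neighbourhood of their convex hull. The convex set $Q_i$ contains the $h$-neighbourhood of $R_i$ and lies in its $3h$-neighbourhood. So $U=\bigcup Q_i$ has area at most $CN^2n^{-1-c_0/N}$.

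Move the division points of $\partial D$ to nearest grid points as well, and join them in order into a closed polygon $\Pi$. The $i$-th arc, the corresponding edge of $\Pi$, and the two short segments joining their ends all lie in $Q_i$. Hence $\partial D$ and $\Pi$ have the same winding number about every point outside $U$.

Let $V$ be the set of points of $S\setminus U$ about which $\Pi$ has nonzero winding number, and let $V'=V\cup(U\cap S)$. Then $V\subset D\subset V'$. This bracket is determined by at most $5n$ grid points, each with at most $Cn^8$ possible positions. Therefore
$$H_N\big(CN^2n^{-1-c_0/N}\big)\le Cn\log n .$$
Since $1/(1+x)\le1-x/2$ on $[0,1]$, the theorem follows.

q.e.d.

**3.2. The uniform central limit theorem.** By a *probe* we mean a random finite measure $\nu$ on $S$ for which there is a constant $\beta$ with
$$\nu(S)\le\beta\ \text{ a.s.},\qquad \mathrm E\,\nu(A)\le\beta|A|\ \text{ for all Borel } A .$$
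A unit mass at a random point with bounded density is a probe. So is the length measure on a uniform random line or segment that meets $S$. These last two probes give the estimators of Koll (1994).

We use the theorem of Ossiander (1987) in the following form (see van der Vaart (1998), Theorem 19.5 and Corollary 19.35). Let a uniformly bounded class of functions be covered by $e^{H(u)}$ brackets of $L^2$-size $u$, where $\int_0^1\sqrt{H(u)}\,du<\infty$. Then its empirical process converges weakly, in the supremum norm, to a tight Gaussian process. Moreover, the outer expectation of its supremum norm is bounded in $n$.

THEOREM 3.2. *Let $N\ge2$, and let $\nu_1,\nu_2,\dots$ be independent copies of a probe $\nu$. Then the processes*
$$\sqrt n\,\Big(\frac1n\sum_{i=1}^n\nu_i(D)-\mathrm E\,\nu(D)\Big),\qquad D\in\mathcal D_N,$$
*converge weakly in $\ell^\infty(\mathcal D_N)$ to a tight centred Gaussian process. The outer expectations of their supremum norms are bounded in $n$.*

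PROOF

An $\varepsilon$-bracket $V\subset V'$ gives the functions $\nu(V)\le\nu(V')$ of the probe, and
$$\mathrm E\big(\nu(V')-\nu(V)\big)^2\le\beta\,\mathrm E\,\nu(V'\setminus V)\le\beta^2\varepsilon .$$
By Theorem 3.1, $\sqrt{H(u)}=O(u^{-1+\delta})$, which is integrable at zero.

q.e.d.

Brackets pass to unions, intersections and differences, and the entropies add. So Theorems 3.1 and 3.2 remain true for figures formed by these operations from a fixed number of members of $\mathcal D_N$. In particular, a fixed number of holes and components is allowed.

**3.3. Two further consequences.** Suppose that we observe $n$ independent uniform points of $S$, and are told which of them lie in $D$. The least error with which $D$ can be reconstructed is
$$r_N(n)=\inf_{\hat D}\ \sup_{D\in\mathcal D_N}\mathrm E\,|D\,\triangle\,\hat D| .$$

COROLLARY 3.3. *For $N\ge2$ we have $r_N(n)\le C_N\,n^{-1/2-\delta/4}$.*

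PROOF

Take $\varepsilon=C_Nn^{-1/(2-\delta)}$ with the constant so large that $H_N(\varepsilon)\le n\varepsilon$. We may assume that $n$ is large. From a fixed minimal list of $\varepsilon$-brackets, choose the first for which $(V\setminus D)\cup(D\setminus V')$ contains no sample point. This can be decided from the data, and such a bracket exists. Put $\hat D=V$.

The probability that the set just named has area greater than $2\varepsilon$ is at most $e^{H_N(\varepsilon)-2n\varepsilon}\le e^{-n\varepsilon}$. So the mean error is at most $3\varepsilon+e^{-n\varepsilon}$.

q.e.d.

COROLLARY 3.4. *A curve of order at most $N$ in a square of side $L\ge1$ contains at most $17N^2L^{1-\delta}$ points of $\mathbf Z^2$.*

PROOF

Apply Theorem 2.2 with $n=\lfloor(16NL)^{2/(2+c_0/N)}\rfloor+1\le17NL^{1-\delta}$. Every arc has a convex hull of area less than $1/2$. Its lattice points are therefore collinear, and there are at most $N$ of them.

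q.e.d.

Connectedness is essential in the last corollary. Erdős's parabola modulo a prime gives about $L$ lattice points in the square with no three on a line (see Roth (1951)).

Connectedness also separates Theorem 3.1 from a well-known problem. Suppose that $n$ points of $S$ have no three in a strip of width $2r$. The discs of radius $r/2$ around them form a figure whose boundary meets each line in at most four points. The unions of these discs have entropy at least $cn$ at $\varepsilon=cnr^2$. So a version of Theorem 3.1 for arbitrarily many components would give a power saving in the Motzkin–Schmidt problem on almost collinear triples (see Beck (1990)). We do not prove such a version.

## 4. Lower bounds obtained from a random sawtooth

THEOREM 4.1. *There are absolute constants $N_0$ and $C$ such that the following hold for $N\ge N_0$, with $\kappa_N=C(\log N)^2/N$.*

*(a) For every $n$ there is $D\in\mathcal D_N$ such that, however $\partial D$ is cut into $n$ arcs, one of them has a convex hull of area at least $c_Nn^{-2-\kappa_N}$.*

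*(b) For all small $\varepsilon$, the class $\mathcal D_N$ has at least $\exp(c_N\varepsilon^{-1+\kappa_N})$ members whose pairwise symmetric differences have area greater than $\varepsilon$. Hence $H_N(\varepsilon)\ge c_N\varepsilon^{-1+\kappa_N}$.*

*(c) $r_N(n)\ge c_Nn^{-1/2-\kappa_N}$ for all $n$.*

*(d) For all large $L$, some Jordan curve of order at most $N$ in $[0,L]^2$ contains at least $c_NL^{1-\kappa_N}$ points of $\mathbf Z^2$.*

The curves will be inscribed in the graph of a function with small upward jumps on all scales. The slope between the jumps decreases slowly from one scale to the next. A given line can then follow the graph only through a limited range of scales. Within that range its intersections grow like a branching process.

**4.1. The construction.** Let $b$ be a large integer, and put
$$K=2^b,\qquad\rho=1-\frac1K,\qquad s_j=\rho^j,\qquad h_j=b^{-j},$$
$$d_{j+1}=s_j-s_{j+1}=\frac{s_j}K,\qquad\mu_j=d_{j+1}h_{j+1}.$$
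Note that $\mu_{j+1}\le\mu_j/b$.

Consider the infinite tree in which every node has $b+1$ children. Attach to its nodes independent variables $U_v$, uniform on $[0,1)$. Every node $v$ of level $j$ receives an interval of length $h_j$, called its *tooth*, and an affine function $a_v$ of slope $s_j$.

The root has tooth $[0,1)$ and function $x$. If the tooth of $v$ begins at $t$, its children have the teeth
$$\big[t+(U_v+k-1)h_{j+1},\ t+(U_v+k)h_{j+1}\big),\qquad k=0,\dots,b .$$
These cover the tooth of $v$. A child $u$ whose tooth has centre $x_u$ receives the function
$$a_u(x)=a_v(x)-d_{j+1}(x-x_u).$$
Thus
$$|a_u-a_v|\le\mu_j/2\quad\text{on the tooth of } u.\tag{5}$$

For a descendant $u$ of $v$, the *$v$-piece* of $u$ is the intersection of the teeth on the path from $v$ to $u$. When $v$ is the root we simply say *piece*. Empty pieces are ignored. The pieces of level $j$ partition $[0,1)$. Let $f_j$ be the function equal to $a_u$ on the piece of each node $u$ of level $j$.

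We need three elementary properties. First, (5) gives $|f_l-f_j|\le\mu_j$ for $l\ge j$. Second,
$$\text{between any two adjacent pieces of level } j,\ f_j \text{ jumps upwards by more than } 2\mu_j.\tag{6}$$
Indeed, a jump created at level $l\le j$ has size $\mu_{l-1}$. Later levels change it by at most $2\mu_l$, and $\mu_{l-1}-2\mu_l\ge(b-2)\mu_j$. Third, the numbers $P_j$ of pieces satisfy $P_{j+1}\le b^{j+1}+2P_j$, whence
$$P_j\le2b^j.\tag{7}$$

**4.2. Few pieces lie near a line.** We identify a non-vertical line with an affine function $\ell$. Fix a node $v$ of level $j$, and let $u$ lie $m$ generations below $v$.

Call $u$ *near* $\ell$ if $|a_u-\ell|\le\mu_{j+m}$ at some point of the closure of its $v$-piece. Call it *almost near* if the same holds with $2\mu_{j+m}$. By (5), the parent of an almost near node is near. Let $n_m(\ell)$ and $n_m^+(\ell)$ be the numbers of near and almost near nodes $m$ generations below $v$. We say that $\ell$ is *admissible* for $v$ if its slope lies in $[s_{j+1},101s_j]$.

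LEMMA 4.2. *Let $b$ be large. There is a number $B\le CKb^2\log b$ with the following property. For every node $v$ there is an event $G_v$ of probability at least $1-K^{-2}$ on which $n_m(\ell)\le B$ for all $m\le8K$ and all admissible $\ell$. The event depends only on the variables of $v$ and of its descendants fewer than $8K$ generations below it.*

PROOF

We describe lines relative to $a_v$ and the left end of the tooth of $v$. Then everything below depends only on the stated variables.

*One generation.* Fix an admissible line $\ell$ of slope $\theta$. Take a node $u$ lying $m\ge2$ generations below $v$. Write
$$d=d_{j+m+1},\qquad h=h_{j+m+1},\qquad\tau=\theta-s_{j+m}.$$
Since $\theta\ge s_{j+1}$ and the $d_l$ decrease, we have $\tau\ge(m-1)d$.

For a child of $u$ whose tooth has centre $x$, the difference between its function and $\ell$ has slope $-(\tau+d)$. Its value at $x$ is $a_u(x)-\ell(x)$. So the child can be almost near only if
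$$|a_u(x)-\ell(x)|\le\frac{(\tau+d)h}2+\frac{2dh}b .$$
Given the variables of the earlier generations, the values $a_u(x)-\ell(x)$ belong to an arithmetic progression with step $\tau h$ and a uniform random shift. The interval in which they must fall has length at most $\tau h(1+q_m)$, where
$$q_m=\frac{1+4/b}{m-1}.$$

For $m=2$ there are thus at most three almost near children. For $m\ge3$ there are at most two, and there are two with probability at most $q_m$, independently for different nodes. In particular, $n_m(\ell)\le6(b+1)^2$ always holds for $m\le4$.

*Doubling the depth.* For $i=4,8,16,\dots,4K$ put
$$\Sigma_i=\sum_{m=i}^{2i-1}q_m,\qquad\lambda_i=\frac1b+\frac1{\sqrt{bi}},$$
$$B_4=40\,b^2\log b,\qquad B_{2i}=B_i\exp(\Sigma_i+111\lambda_i).$$
We have
$$\log2\le\Sigma_i\le\log2+\frac2i+\frac5b\le2 .$$
There are $b+1$ values of $i$, so $\sum\lambda_i\le C$. It follows that $B_i\ge B_4\,i/4$ and that $B:=B_{8K}\le CKb^2\log b$.

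We claim that, for a fixed admissible line,
$$\mathrm P\Big(n_i(\ell)\le B_i,\ \max_{i<m\le2i}n_m^+(\ell)>B_{2i}\Big)\le\exp(-\lambda_i^2B_i)\le b^{-10(i+b)}.\tag{8}$$
The second inequality follows from $\lambda_i^2\ge b^{-2}+(bi)^{-1}$.

For the first, condition on the first $i$ generations, and suppose that $n_i(\ell)\le B_i$. The counts $n_m^+(\ell)$, $m>i$, are dominated by a nondecreasing branching process $X_m$ with $X_i=n_i(\ell)$. In this process each particle survives step $m$ and produces one further particle with probability $q_m$. For $0\le t\le1$,
$$\mathrm E\big(e^{tX_{m+1}}\mid X_m\big)=\big(e^t(1+q_m(e^t-1))\big)^{X_m}\le\exp\big(t(1+q_m(1+t))X_m\big).$$

Define $t_{2i}=\lambda_i$ and, backwards, $t_m=t_{m+1}(1+q_m(1+t_{m+1}))$. By induction, $t_m\le e^{2\Sigma_i}\lambda_i\le e^4\lambda_i\le1$ when $b$ is large. Inserting this bound into the recursion gives $t_i\le\lambda_i\exp(\Sigma_i+110\lambda_i)$. By Markov's inequality,
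$$\mathrm P(X_{2i}>B_{2i})\le\exp(t_iB_i-\lambda_iB_{2i})\le\exp(-\lambda_i^2B_i).$$
This proves (8).

*All lines.* If $v$ itself is not near $\ell$, all the counts vanish. Any other admissible line is described by its slope and by the value of $\ell-a_v$ at the left end of the tooth. This value is at most $101s_jh_j$ in modulus. Moreover,
$$s_jh_j/\mu_{j+2i}\le K(2b)^{2i+1}.$$
Hence there is a set $\mathcal L_i$ of at most $CK^2(2b)^{4i+2}$ admissible lines such that each of the lines in question differs from a member of $\mathcal L_i$ by at most $\mu_{j+2i}$ on the tooth of $v$.

Let $G_v$ be the event that the event in (8) occurs for no $i$ and no line of $\mathcal L_i$. For large $b$,
$$1-\mathrm P(G_v)\le\sum_iCK^2(2b)^{4i+2}\,b^{-10(i+b)}\le K^{-2}.$$

On $G_v$ we show by induction on $i$ that $n_m(\ell)\le B_i$ for all $m\le i$ and all admissible $\ell$. This is true for $i=4$. Suppose it is true for $i$, and let $\ell'\in\mathcal L_i$ approximate $\ell$. For $i<m\le2i$, a node near $\ell$ is almost near $\ell'$. Since $n_i(\ell')\le B_i$, we get $n_m(\ell)\le n_m^+(\ell')\le B_{2i}$.

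q.e.d.

**4.3. Selection of the vertices.** Fix $J\ge1$. A *tent* on an interval is a continuous function which vanishes at both ends, is linear on each side of one interior point, and has slopes at most $d_{J+1}$ in modulus. That interior point is its *tip*. The zero function is allowed.

LEMMA 4.3. *For some outcome of the construction there are at least $\rho^Jb^J/2$ closed intervals of length $w=\rho^Jb^{-J-1}/4$, lying in different pieces of level $J$, with the following property. Choose any tent on each interval, and let $F$ be $f_J$ plus these tents. Let $\Gamma$ be the polygonal line that joins, from left to right, the points $(x,F(x))$ over the ends and tips. Then almost every line meets $\Gamma$ in at most $5B+1$ points.*

PROOF

*The intervals.* Fix $x\in[0,1)$. For $0\le j<J$, let $A_j$ be the event that at least one of the following happens:

- $G_v$ fails for the node $v$ of level $j$ whose piece contains $x$;
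- $x$ lies within $h_{j+1}/(100K)$ of an end of the tooth of the node of level $j+1$ whose piece contains $x$.

Let $\mathcal F_j$ be generated by the variables of levels less than $j$. Then $A_j\in\mathcal F_{j+8K}$, and
$$\mathrm P(A_j\mid\mathcal F_j)\le p:=\frac1{50K}+\frac1{K^2}.$$

Let $\Omega_j$ be the event that none of $A_0,\dots,A_{j-1}$ occurs. We prove that $\mathrm P(\Omega_{j+1})\ge(1-2p)\mathrm P(\Omega_j)$, by the induction used in the local lemma of Erdős and Lovász (1975). Put $j'=\max(0,j-8K)$. Then $\Omega_{j'}\in\mathcal F_j$. By the inductive hypothesis,
$$\mathrm P(\Omega_j)\ge(1-16Kp)\,\mathrm P(\Omega_{j'})\ge\tfrac12\mathrm P(\Omega_{j'}).$$
Therefore $\mathrm P(A_j\cap\Omega_j)\le p\,\mathrm P(\Omega_{j'})\le2p\,\mathrm P(\Omega_j)$, as required. As $2p\le1/K$, we conclude that $\mathrm P(\Omega_J)\ge\rho^J$.

Let $E$ be the set of those $x$ for which $\Omega_J$ occurs. By Fubini's theorem we can fix an outcome for which $E$ has measure at least $\rho^J$. The intersection of $E$ with a piece of level $J$ is an interval of length at most $h_J$, possibly empty. By (7), those intersections that are shorter than $\rho^Jh_J/4$ have total length at most $\rho^J/2$. So at least $\rho^Jb^J/2$ of them have length at least $\rho^Jh_J/4$. In each of these we choose a closed interval of length $w$.

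*A bound on the slopes.* A tent is at most $\mu_J/2$ in modulus. By (5), on the chosen intervals we have
$$|F-f_j|\le\mu_j\qquad(0\le j\le J).\tag{9}$$

If two vertices have abscissae $x<x'$ in the same piece of level $j\le J$, then
$$F(x')-F(x)\le101\,s_j\,(x'-x).\tag{10}$$
This is clear if they lie in the same piece of level $J$. Otherwise, let $l\ge j$ be the last level at which they share a piece. By the definition of $E$, we have $x'-x\ge h_{l+1}/(50K)$, and so $2\mu_l\le100s_l(x'-x)$. Since $f_l$ has slope $s_l$ between $x$ and $x'$, (10) follows from (9).

*Counting intersections.* Take a non-vertical line $\ell$ of slope $\theta$ which passes through no vertex. We must count the sign changes of $F-\ell$ along the vertices. If $\theta>101$, there is at most one, by (10) with $j=0$.

Let $\theta\le101$. Let $j$ be the least integer in $[0,J]$ with $\theta\ge s_{j+1}$, and put $j=J$ if there is none. From now on "near" refers to ordinary pieces, that is, it is taken relative to the root. By (9), $F-\ell$ has the same constant sign as $f_l-\ell$ on a piece of level $l\le J$ that is not near $\ell$.

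At most one piece of level $j$ is near $\ell$. This is trivial for $j=0$. For $j\ge1$ we have $\theta<s_j$, so $f_j-\ell$ is increasing, and (6) applies. If no vertex lies over a near piece of level $j$, there is therefore at most one sign change.

Otherwise, let $v$ be the node of the near piece, and put $j^*=\min(j+8K,J)$. All near pieces of level $j^*$ descend from $v$. There are at most $B$ of them. This is trivial if $j=J$. If $j<J$, then $\ell$ is admissible for $v$, and $G_v$ holds because the piece of $v$ meets $E$. So Lemma 4.2 applies.

Over a near piece of level $j^*$ there are at most two sign changes. Indeed, if $j^*=J$, the piece carries at most three vertices. If $j^*<J$, then $101s_{j^*}<s_{j+1}\le\theta$, and by (10) the values of $F-\ell$ decrease along its vertices.

The remaining pieces of level $j^*$ form at most $B+1$ runs of adjacent pieces. By (6), within a run a positive piece cannot be followed by a negative one. So each run contains at most one sign change. There are at most $2B$ junctions between runs and near pieces. The total is at most $2B+(B+1)+2B=5B+1$.

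q.e.d.

**4.4. From polygons to figures of bounded order.** A polygon contains segments, so it has to be rounded.

LEMMA 4.4. *Suppose that almost every line meets a simple closed polygon in at most $N'$ points. Then there are Jordan curves of order at most $8N'$ which pass through all its corners and are arbitrarily close to it.*

PROOF

Merge consecutive collinear edges, and take any line $g$. An edge that meets $g$ without lying in it is crossed by all lines close to a slightly shifted parallel of $g$, on one of the two sides. So there are at most $2N'$ such edges. Each edge lying in $g$ is followed by one of them. Hence $g$ meets at most $4N'$ closed edges.

By compactness, the same bound holds for sufficiently small neighbourhoods of the edges. Replace each edge by a circular arc with the same ends. Take the arcs so flat that they stay in these neighbourhoods and the curve remains simple. A line meets each arc at most twice.

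q.e.d.

PROOF OF THEOREM 4.1

Close the line $\Gamma$ of Lemma 4.3 by two vertical segments and a horizontal segment at height $-2$. Map the resulting figure into the interior of $S$ by a fixed homothety of ratio $1/5$, and round it by Lemma 4.4. For every choice of tents its boundary has order at most $8(5B+4)\le C_1Kb^2\log b$, where $C_1\ge1$ is absolute.

Given a large $N$, take the largest $b$ for which the last bound does not exceed $N$. Define $\kappa$ by $\rho=b^{-\kappa}$. Then
$$\kappa\le\frac2{K\log b}\le\frac{Cb^2}N\le\frac{C(\log N)^2}N .$$
We prove the theorem with $6\kappa$ in place of $\kappa_N$.

Write $T=b^J$ and $d=d_{J+1}$. We use $k=\lceil T^{1-\kappa}/2\rceil$ of the intervals. We have
$$w=\frac{T^{-1-\kappa}}{4b},\qquad d=\frac{T^{-\kappa}}K .$$
The symmetric tent of height $dw/2$ encloses a triangle. After the homothety its area is $a=c_NT^{-2-3\kappa}$. The $k$ triangles are disjoint. Consecutive values of $T$ differ by the factor $b$, which depends only on $N$.

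(a) Take the least $J$ with $k>n$, and use the symmetric tent on every interval. Some tent contains no division point. If the rounding is fine enough, the arc that contains it has a convex hull of area at least $a/2\ge c_Nn^{-2-6\kappa}$.

(b) On each interval use either the symmetric tent or the zero tent. By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), for $k\ge8$ there are at least $2^{k/8}$ choices, any two of which differ on at least $k/8$ intervals. After a fine rounding, the symmetric differences of the figures have area greater than $ka/16\ge c_NT^{-1-4\kappa}$. Take the largest $J$ for which the last quantity is at least $\varepsilon$. Then $k\ge c_N\varepsilon^{-1+5\kappa}$.

(c) Take the least $J$ with $a\le1/(2n)$. On each interval choose the symmetric or the zero tent by a fair coin, independently. A given triangle contains no sample point with probability at least $1/2$. In that case the data are independent of its coin, and any estimator errs on the triangle by at least $a/2$ on average. So the mean error is at least $ka/4\ge c_Nn^{-1/2-2\kappa}$. Rounding changes both the law of the data and the error by arbitrarily little.

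(d) Consider the tips that lie over the middle third of an interval, at a height between $dw/6$ and $dw/3$ above the graph of $f_J$. All of them give tents, and they are corners of the polygon. The region they fill contains a point of every axis-parallel square lattice of mesh at most $dw/6$.

Take the largest $J$ with $5/L\le dw/6$, and magnify $S$ by the factor $L$. We can then place all $k$ tips at points of $\mathbf Z^2$, and they stay on the curve after rounding. Since $L\le C_NT^{1+2\kappa}$, we have $k\ge c_NL^{1-3\kappa}$.

q.e.d.

In particular, let $\alpha_N=\limsup_{\varepsilon\to0}\log H_N(\varepsilon)/\log(1/\varepsilon)$ be the entropy exponent of $\mathcal D_N$. Theorems 3.1 and 4.1 show that, for large $N$,
$$\frac cN\le1-\alpha_N\le\frac{C(\log N)^2}N .$$
We do not know whether a logarithmic factor is really present.

## References.

Bárány, I., Matoušek, J. and Pór, A. (2016) Curves in $\mathbf R^d$ intersecting every hyperplane at most $d+1$ times. J. Eur. Math. Soc., **18**, 2469–2482.

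Beck, J. (1990) Almost collinear triples among $N$ points on the plane. In: A Tribute to Paul Erdős. Cambridge University Press, 39–57.

Bolthausen, E. (1978) Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. Z. Wahrsch. Verw. Gebiete, **43**, 173–181.

Bronshtein, E. M. (1976) $\varepsilon$-entropy of convex sets and functions. Siberian Math. J., **17**, 393–398.

Coppersmith, D., Nagy, G. and Ravsky, A. (2012) On curves contained in convex subsets of the plane. arXiv:1205.0663.

Dudley, R. M. (1974) Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, **10**, 227–236.

Dudley, R. M. (1982) Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. Z. Wahrsch. Verw. Gebiete, **61**, 355–368.

Erdős, P. and Lovász,
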